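\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calF}{\mathcal{F}}
\newcommand*\dd{\mathop{}\!\mathrm{d}}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\ared}{ared}
\DeclareMathOperator{\dvg}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\TR}{TR}

\title{A Short Convergence Proof for Integer Optimal Control
with Fractional Perimeter Regularization}
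\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Antil and Manns have analyzed a trust-region algorithm for integer optimal
control problems that are regularized with a fractional perimeter of order
$\alpha \in (1/2,1)$. Their convergence theorem rests on a
$\Gamma$-convergence result for the subproblems and on separate arguments for
the inner loop, for strict convergence, and for vanishing trust-region radii.

We replace all four by one elementary estimate on a single iteration and a
passage to the limit in it. The proof is direct and self-contained. Without
extra work, it includes $\alpha = 1/2$ and requires the gradient of the reduced
objective to be of class $C^1$ instead of $C^2$, and this only at the point
whose stationarity is asserted.
\end{abstract}

\section{Introduction}

Fix a bounded domain $\Omega \subset \R^d$, $d \ge 1$, whose boundary is a
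finite union of convex polytopes, a set $W = \{w_1,\ldots,w_M\} \subset \Z$,
and parameters $\eta > 0$ and $\alpha \in (0,1)$. We study the problem
\begin{gather}\label{eq:p}
\begin{aligned}
\minimize_{w \in L^1(\Omega)} \enskip
 & J_\alpha(w) \coloneqq F(w) + \eta R_\alpha(w)\\
\text{subject to}\enskip & w(x) \in W \text{ a.e.\ in } \Omega.
\end{aligned}
\tag{P$_\alpha$}
\end{gather}
The functional $F$ is smooth and bounded below. The regularizer is a weighted
sum of the fractional perimeters of the level sets
$E_i \coloneqq \{x \in \Omega \,|\, w(x) = w_i\}$,
\[
R_\alpha(w) \coloneqq (1-\alpha)\sum_{i=1}^M |w_i| P_\alpha(E_i),
\quad
P_\alpha(E) \coloneqq \int_{\R^d}\int_{\R^d}
\frac{|\chi_E(x)-\chi_E(y)|}{|x-y|^{d+\alpha}} \dd x \dd y.
\]

Antil and Manns \cite{AM} introduced \eqref{eq:p} together with a trust-region
algorithm that linearizes $F$ and keeps $R_\alpha$ exact. Their analysis
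culminates in \cite[Theorem 5.7]{AM}, which is our subject. It says that, for
$\alpha > 1/2$, the algorithm either ends at a stationary point or produces
accumulation points, that these are strict and stationary, and that they solve a
trust-region subproblem if the radii stay away from zero. (The limit
$\alpha \nearrow 1$, which is also studied in \cite{AM}, is independent of this
theorem and is not considered here.)

The proof in \cite{AM} adapts the one of Manns and Schiemann
\cite[Section 6]{MS} for the total variation, which extends work of Leyffer and
Manns \cite{LM}. Besides compactness and the calculus of local variations, it
has four components:
\begin{enumerate}
\item[(a)] an analysis of the inner loop, \cite[Proposition 5.6]{AM}, based on
\cite[Lemmas 6.1 and 6.2]{MS};
\item[(b)] a separate argument that accumulation points are strict;
\item[(c)] $\Gamma$-convergence of the subproblems, \cite[Theorem 5.5]{AM},
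whose recovery sequences are built at points of density one and estimated by
submodularity;
\item[(d)] a contradiction argument, with three conditions on an auxiliary
radius, that rules out vanishing radii near a non-stationary point.
\end{enumerate}
We know of no other proof for \eqref{eq:p}. For the total variation, later work
invokes or adapts the same scheme \cite{BM,BMMS,MW}. A different analysis, for
an algorithm without radius reset, is given in \cite{Ma}. It rests on a
criticality measure and on hypotheses that are verified there for the total
variation on an interval.

\subsection{Contributions}
We prove all assertions of \cite[Theorem 5.7]{AM} and replace (a)--(d) by one
observation, Proposition~\ref{prp:key}. Take any competitor at distance $r$ from
an iterate, within the initial trust region. If it lies in the last trust region
of the iteration, its model reduction is bounded by a multiple of the reduction
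that the iteration achieves. If not, it lies in a rejected trust region of
radius less than $2r$, and its model reduction is $O(r^2)$. These bounds pass to
the limit with the competitor held fixed. Hence no recovery sequence is needed,
it is irrelevant for stationarity whether the radii vanish, and local variations
are applied only once, at the limit.

No result of \cite{AM,LM,MS} is used. Compactness and the $L^1$-estimate for
local variations, which \cite{AM} obtains from the calculus of fractional
gradients, both follow from one averaging inequality, Lemma~\ref{lem:move}. We
also correct a misprinted coefficient in the stationarity condition of
\cite{AM}, see Remark~\ref{rem:misprint}.

The individual devices are classical, and our contribution is to combine them
so that (a)--(d) become unnecessary. That a rejected step has a small predicted
reduction is basic to trust-region theory, see \cite{CGT} and, for
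finite-dimensional mixed-integer problems, \cite{DM}. Drawing information from a
rejected trial is the usual argument for Armijo's rule \cite{Ar}. Testing with
the limit point to obtain convergence of a nonsmooth term is standard for
proximal methods \cite{ABS} and also occurs in \cite{LM}. The limit inequality
\eqref{eq:quad} is an $L^1$-version of the proximal subgradient inequality
\cite{RW}. Averaging is a familiar tool for Gagliardo seminorms, compare
\cite[Section 7]{DPV}, and first variations are computed by the usual
substitution, as in \cite{AM,Mag}.

\subsection{Structure of the remainder}
Section~\ref{sec:notation} proves the facts about $R_\alpha$ that we need.
Section~\ref{sec:assumptions} contains the hypotheses on $F$ and the
subproblems. The algorithm, the key estimate, and the convergence theorem are in
Section~\ref{sec:tr}.

\section{Notation and auxiliary results}\label{sec:notation}

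Functions on $\Omega$ are extended by zero. We write $\|\cdot\|$ for the
$L^1$-norm, $(\cdot,\cdot)$ for the $L^2$-inner product, $\lambda$ for the
Lebesgue measure, and $E^c \coloneqq \R^d \setminus E$. The feasible set $\calF$
of \eqref{eq:p} is closed in $L^1(\Omega)$ and bounded in $L^\infty(\Omega)$, so
$L^1$- and $L^2$-convergence agree on it. For $u \in L^1(\R^d)$ and
$0 < r \le \infty$, let
\[
[u]_r \coloneqq \iint_{|x-y| \le r} \frac{|u(x)-u(y)|}{|x-y|^{d+\alpha}}
\dd x \dd y.
\]
For $w \in \calF$ and all $i$, the triangle inequality gives
\begin{gather}\label{eq:bounds}
[w]_\infty \le \frac{R_\alpha(w)}{1-\alpha}
\qquad\text{and}\qquad
P_\alpha(E_i) \le P_\alpha(\Omega) + \frac{R_\alpha(w)}{1-\alpha}.
\end{gather}
For the second bound, use $|w_i| \ge 1$ if $w_i \neq 0$, and
$\chi_{E_i} = \chi_\Omega - \sum_{j \neq i}\chi_{E_j}$ if $w_i = 0$. Here,
$P_\alpha(\Omega) = \int \|\chi_\Omega(\cdot - z) - \chi_\Omega\|\,
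|z|^{-d-\alpha}\dd z$ is finite. Indeed, the function inside the norm vanishes
at distance more than $|z|$ from the polyhedral boundary $\partial\Omega$, so
its norm is $O(\min\{|z|,1\})$.

\begin{lemma}\label{lem:move}
Let $h > 0$ and let $f$ be a $C^1$-diffeomorphism of $\R^d$ with
$|f(x)-x| \le h$ and $|\det Df(x)| \le 2$ for all $x$. Then, with
$c \coloneqq 3\cdot 2^{d+\alpha}/\lambda(B_1)$,
\[
\|u \circ f^{-1} - u\| \le c\, h^\alpha [u]_{2h}
\qquad\text{for all } u \in L^1(\R^d).
\]
\end{lemma}
\begin{proof}
Average the inequality
\[ |u(f^{-1}(z)) - u(z)| \le |u(f^{-1}(z)) - u(y)| + |u(z) - u(y)| \]
over $y \in B_h(z)$, integrate over $z$, and substitute $z = f(x)$ in the first
term on the right. Since $B_h(f(x)) \subset B_{2h}(x)$, we obtain
\[
\|u \circ f^{-1} - u\|
\le \frac{3}{\lambda(B_1)h^d} \iint_{|x-y| \le 2h} |u(x)-u(y)| \dd x \dd y
\le c\, h^\alpha [u]_{2h}. \qedhere
\]
\end{proof}

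\subsection{Modes of convergence}
We keep the terminology of \cite[Definition 2.2]{AM}.
\begin{definition}
Let $v^n \to v$ in $L^1(\Omega)$, where $v^n \in \calF$ has the level sets
$E_i^n$. The convergence is \emph{pseudo-weak-$^*$} if
$\sup_n P_\alpha(E_i^n) < \infty$ for all $i$, and \emph{strict} if
$R_\alpha(v^n) \to R_\alpha(v)$.
\end{definition}

\begin{lemma}\label{lem:compact}
Every sequence in $\calF$ on which $R_\alpha$ is bounded has a subsequence that
converges pseudo-weakly-$^*$ to an element of $\calF$. Moreover, $R_\alpha$ is
lower semicontinuous on $\calF$ with respect to $L^1$-convergence.
\end{lemma}
\begin{proof}
By the Kolmogorov--Riesz theorem \cite[Theorem 4.26]{Br}, a bounded sequence
$(v^n)_n$ in $L^1(\R^d)$ is relatively compact in $L^1(\Omega)$ if
$\sup_n\|v^n(\cdot - z) - v^n\| \to 0$ as $z \to 0$. Lemma~\ref{lem:move} with
$f(x) = x+z$ and the first bound in \eqref{eq:bounds} show that this supremum is
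$O(|z|^\alpha)$. The second bound makes the convergence pseudo-weak-$^*$.

If $v^n \to v$ in $L^1(\Omega)$, pass to a subsequence that realizes
$\liminf_n R_\alpha(v^n)$ and converges a.e. Since $W$ is finite, the indicator
functions of the level sets converge a.e.\ too, and Fatou's lemma gives
$R_\alpha(v) \le \liminf_n R_\alpha(v^n)$.
\end{proof}

\subsection{Local variations}
Let $\phi \in C_c^\infty(\Omega;\R^d)$ and $f_t \coloneqq I + t\phi$. For small
$|t|$, the map $f_t$ is a diffeomorphism of $\R^d$ with Jacobian
$j_t \coloneqq \det Df_t \in (0,2]$. It fixes all points outside $\supp\phi$ and
therefore maps both $\supp\phi$ and $\Omega$ onto themselves. Thus, for
$w \in \calF$, the function $f_t^{\#}w \coloneqq w \circ f_t^{-1}$ belongs to
$\calF$ and has the level sets $f_t(E_i)$. As in \cite{AM}, we set
\[
L_\alpha(E,\phi) \coloneqq \int_E\int_{E^c}
\frac{\dvg\phi(x) + \dvg\phi(y)
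 - (d+\alpha)\frac{(x-y)\cdot(\phi(x)-\phi(y))}{|x-y|^2}}{|x-y|^{d+\alpha}}
\dd x \dd y.
\]

\begin{lemma}\label{lem:variation}
Let $w \in \calF$ with $R_\alpha(w) < \infty$ and
$g \in C^1(\Omega) \cap L^2(\Omega)$. Then
$\|f_t^{\#}w - w\| = o(|t|^\alpha)$ as $t \to 0$ and, for all $i$,
\[
\frac{\dd}{\dd t}\Big|_{t=0} \int_{f_t(E_i)} g \dd x
 = \int_{E_i} \dvg(g\phi) \dd x,
\qquad
\frac{\dd}{\dd t}\Big|_{t=0} P_\alpha(f_t(E_i)) = 2L_\alpha(E_i,\phi).
\]
\end{lemma}
\begin{proof}
We may assume $\phi \neq 0$. Since $[w]_\infty < \infty$, we have
$[w]_{2h} \to 0$ as $h \to 0$. The first claim thus follows from
Lemma~\ref{lem:move} with $h = |t|\sup|\phi|$. Next, put
$e \coloneqq \frac{x-y}{|x-y|}$ and $q \coloneqq \frac{\phi(x)-\phi(y)}{|x-y|}$.
Substitution gives
\begin{align*}
\int_{f_t(E_i)} g \dd x &= \int_{E_i} g(f_t(x))\, j_t(x) \dd x,\\
P_\alpha(f_t(E_i)) &= 2\int_{E_i}\int_{E_i^c}
\frac{j_t(x)\, j_t(y)}{|e + tq|^{d+\alpha}}\,
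\frac{\dd x \dd y}{|x-y|^{d+\alpha}}.
\end{align*}
The measure $|x-y|^{-d-\alpha}\dd x \dd y$ is finite on the domain of the second
integral by \eqref{eq:bounds}. For small $|t|$, both integrands have uniformly
bounded $t$-derivatives: the first depends on $t$ only on the compact set
$\supp\phi$, and in the second $|e| = 1$ and $|q| \le \Lip\phi$. We may
therefore differentiate under the integrals, and
$\partial_t j_t|_{t=0} = \dvg\phi$ yields the two formulas.
\end{proof}

\section{Standing assumptions and subproblems}\label{sec:assumptions}

From now on, we impose \cite[Assumption 3.1]{AM}.
\begin{assumption}\label{ass:standing}
The functional $F$ is bounded below on $L^1(\Omega)$ and twice continuously
Fr\'echet differentiable on $L^2(\Omega)$. There is $C > 0$ with
$|\nabla^2F(\xi)(u,v)| \le C\|u\|\|v\|$ for all $\xi,u,v \in L^2(\Omega)$.
\end{assumption}

Let $u,v \in \calF$ with $R_\alpha(u) < \infty$. The \emph{model reduction} and
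the \emph{actual reduction} of the step from $u$ to $v$ are
\begin{align*}
p(u,v) &\coloneqq (\nabla F(u), u-v) + \eta R_\alpha(u) - \eta R_\alpha(v),\\
\ared(u,v) &\coloneqq J_\alpha(u) - J_\alpha(v).
\end{align*}
Both equal $-\infty$ if $R_\alpha(v) = \infty$. Taylor's theorem gives
\begin{gather}\label{eq:taylor}
\ared(u,v) \ge p(u,v) - \tfrac{C}{2}\|v-u\|^2.
\end{gather}
The \emph{trust-region subproblem} $\TR_\alpha(u,\nabla F(u),\Delta)$ is to
minimize $-p(u,v)$ over all $v \in \calF$ with $\|v-u\| \le \Delta$. Its linear
term is bounded and continuous on $\calF$, so $R_\alpha$ is bounded along a
minimizing sequence, and Lemma~\ref{lem:compact} provides a solution. The
\emph{predicted reduction} is
\[
\pred(u,\Delta) \coloneqq
\max\{p(u,v) \,|\, v \in \calF,\ \|v-u\| \le \Delta\} \ge p(u,u) = 0.
\]
It vanishes if and only if $u$ itself solves the subproblem.

\section{Stationary points and trust-region algorithm}\label{sec:tr}

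\subsection{Stationary points}
Stationarity means that the first variation of the objective vanishes along
all local variations. This is \cite[Definition 5.1]{AM}, with the coefficient of
$L_\alpha$ corrected as explained in Remark~\ref{rem:misprint}.

\begin{definition}\label{dfn:stationary}
Let $w \in \calF$ satisfy $R_\alpha(w) < \infty$ and
$\nabla F(w) \in C^1(\Omega)$. It is \emph{stationary} if, for all
$\phi \in C_c^\infty(\Omega;\R^d)$,
\[
S(w,\phi) \coloneqq \sum_{i=1}^M \Big(
w_i \int_{E_i} \dvg(\nabla F(w)\phi) \dd x
+ 2\eta(1-\alpha)|w_i|\, L_\alpha(E_i,\phi) \Big) = 0.
\]
\end{definition}

\begin{proposition}\label{prp:stationary}
Let $\alpha \ge 1/2$ and let $w \in \calF$ satisfy $R_\alpha(w) < \infty$ and
$\nabla F(w) \in C^1(\Omega)$. Then $w$ is stationary if, for some $K \ge 0$,
\begin{gather}\label{eq:quad}
p(w,v) \le K\|v-w\|^2
\quad\text{for all $v \in \calF$ in an $L^1$-neighborhood of $w$.}
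\end{gather}
\end{proposition}
\begin{proof}
For $v = f_t^{\#}w$, Lemma~\ref{lem:variation} turns \eqref{eq:quad} into
$-tS(w,\phi) + o(|t|) \le o(|t|^{2\alpha})$. Since $2\alpha \ge 1$ and $t$ may
have either sign, $S(w,\phi) = 0$.
\end{proof}

\subsection{Trust-region algorithm}
Algorithm~\ref{alg:trm} is the method of \cite{AM}. To each iterate $w^n$ we
attach two numbers:
\begin{itemize}
\item $\rho_n$ is the last radius tried at $w^n$ (written
$\min_k \Delta^{n+1,k}$ in \cite{AM}), with $\rho_n \coloneqq 0$ if the inner
loop runs forever;
\item $\delta_n \coloneqq J_\alpha(w^n) - J_\alpha(w^{n+1})$, with
$\delta_n \coloneqq 0$ if $w^n$ has no successor.
\end{itemize}

\begin{algorithm}[ht]
\caption{Trust-region algorithm from \cite{AM}, after \cite{LM,MS}}
\label{alg:trm}
\textbf{Input:} $\Delta^0 > 0$, $\sigma \in (0,1)$, $w^0 \in \calF$ with
$R_\alpha(w^0) < \infty$.
\begin{algorithmic}[1]
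\For{$n = 0,1,\ldots$}
 \For{$\Delta = \Delta^0,\ \Delta^0/2,\ \Delta^0/4,\ldots$}
  \State $\tilde w \gets$ a solution of $\TR_\alpha(w^n,\nabla F(w^n),\Delta)$
  \If{$\pred(w^n,\Delta) = 0$}
   \State Terminate the algorithm.
  \ElsIf{$\ared(w^n,\tilde w) \ge \sigma\pred(w^n,\Delta)$}
   \State Accept $w^{n+1} \gets \tilde w$ and leave the inner loop.
  \Else
   \State Reject $\Delta$.
  \EndIf
 \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Asymptotics of the trust-region algorithm}
Apart from the descent of $J_\alpha$, the following estimate is all that we need
to know about the algorithm.

\begin{proposition}\label{prp:key}
Let $K \coloneqq 2C/(1-\sigma)$. For every iterate $w^n$ and every
$v \in \calF$ with $r \coloneqq \|v-w^n\| \le \Delta^0$,
\begin{gather}\label{eq:key}
p(w^n,v) \le
\begin{cases}
\delta_n/\sigma & \text{if } r \le \rho_n,\\
K r^2 & \text{if } r > \rho_n.
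\end{cases}
\end{gather}
\end{proposition}
\begin{proof}
The case $r = 0$ is trivial. If $0 < r \le \rho_n$, the inner loop has ended at
the radius $\rho_n$, by acceptance or by termination. In both cases,
$p(w^n,v) \le \pred(w^n,\rho_n) \le \delta_n/\sigma$.

If $r > \rho_n$, choose $\Delta = 2^{-k}\Delta^0$, $k \ge 0$, with
$r \le \Delta < 2r$. Since $\Delta > \rho_n$, this radius has been tried and
rejected. By \eqref{eq:taylor}, its trial point $\tilde w$ satisfies
\[
\pred(w^n,\Delta) - \tfrac{C}{2}\Delta^2
\le \ared(w^n,\tilde w) < \sigma\pred(w^n,\Delta).
\]
Hence
$p(w^n,v) \le \pred(w^n,\Delta) \le \frac{C}{2(1-\sigma)}\Delta^2 \le Kr^2$.
\end{proof}

\begin{theorem}[Theorem 5.7 in \cite{AM}, under weaker hypotheses]
\label{thm:main}
Let $\alpha \in [1/2,1)$, let Assumption~\ref{ass:standing} hold, and let
$(w^n)_n$ be generated by Algorithm~\ref{alg:trm}. The iterates are feasible,
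$J_\alpha(w^n)$ decreases strictly, and exactly one of the following occurs.
\begin{enumerate}
\item There is a last iterate $w^N$, and it solves
$\TR_\alpha(w^N,\nabla F(w^N),\Delta)$ for some $\Delta > 0$. It is stationary
if $\nabla F(w^N) \in C^1(\Omega)$.
\item There is a last iterate $w^N$, and its inner loop runs forever. It is
stationary if $\nabla F(w^N) \in C^1(\Omega)$.
\item The sequence is infinite and has a pseudo-weak-$^*$ accumulation point.
Every such point $w$ is feasible and a strict accumulation point. It is
stationary if $\nabla F(w) \in C^1(\Omega)$.

If, in addition, $w$ is an accumulation point of a subsequence
$(w^{n_\ell})_\ell$ with
$\underline\Delta \coloneqq \liminf_\ell \rho_{n_\ell} > 0$, then $w$ solves
$\TR_\alpha(w,\nabla F(w),\Delta)$ for all $\Delta \in (0,\underline\Delta)$, in
particular for $\Delta = \underline\Delta/2$.
\end{enumerate}
\end{theorem}
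\begin{proof}
Solutions of subproblems are feasible, and an accepted step satisfies
$\delta_n \ge \sigma\pred(w^n,\rho_n) > 0$. In particular,
$\eta R_\alpha(w^n) \le J_\alpha(w^0) - \inf F$ for all $n$.

\textbf{Finitely many iterates.} The last iterate has $\delta_N = 0$. Thus
\eqref{eq:key} gives \eqref{eq:quad} at $w^N$, and
Proposition~\ref{prp:stationary} gives the stationarity claims. As no step is
accepted at $w^N$, its inner loop ends if and only if $\pred(w^N,\Delta) = 0$
for some $\Delta > 0$. So exactly one of Outcomes 1 and 2 holds.

\textbf{Infinitely many iterates.} Since $J_\alpha$ is bounded below,
$\delta_n \to 0$. By Lemma~\ref{lem:compact}, a pseudo-weak-$^*$ accumulation
point exists, and every such point $w$ lies in $\calF$ and has
$R_\alpha(w) < \infty$. All limits below are taken along an arbitrary
subsequence with $w^n \to w$ in $L^1(\Omega)$. Along it, $w^n \to w$ and
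$\nabla F(w^n) \to \nabla F(w)$ in $L^2(\Omega)$.

First take $v = w$ in \eqref{eq:key}. For large $n$, this gives
\[
\eta R_\alpha(w^n) - \eta R_\alpha(w)
\le (\nabla F(w^n), w-w^n) + \delta_n/\sigma + K\|w-w^n\|^2 \to 0.
\]
Together with lower semicontinuity, we obtain $R_\alpha(w^n) \to R_\alpha(w)$,
so the convergence is strict. Consequently,
\[ p(w^n,v) \to p(w,v) \qquad\text{for every fixed } v \in \calF. \]

Now let $v \in \calF$ with $\|v-w\| < \Delta^0$. For large $n$,
\eqref{eq:key} gives $p(w^n,v) \le \delta_n/\sigma + K\|v-w^n\|^2$. The limit of
this inequality is \eqref{eq:quad}, and Proposition~\ref{prp:stationary} gives
the stationarity claim.

For the last claim, choose the convergent subsequence within
$(w^{n_\ell})_\ell$ and let $v \in \calF$ with $\|v-w\| < \underline\Delta$. For
large $n$, we have $\|v-w^n\| \le \rho_n$, and \eqref{eq:key} gives
$p(w^n,v) \le \delta_n/\sigma$. Hence $p(w,v) \le 0$, that is,
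$\pred(w,\Delta) = 0$ for all $\Delta \in (0,\underline\Delta)$.
\end{proof}

\begin{remark}\label{rem:misprint}
In equation (12) of \cite{AM}, the coefficient of $L_\alpha(E_i,\phi)$ is
printed as $w_i$ instead of $2\eta(1-\alpha)|w_i|$. That equation is derived in
\cite[Proposition 5.2]{AM} as
$\frac{\dd}{\dd t}J_\alpha(f_t^{\#}w)|_{t=0} = 0$. By Lemma~\ref{lem:variation}
and Taylor's theorem, this derivative is $S(w,\phi)$, so
Definition~\ref{dfn:stationary} is the intended condition.

The correction is necessary. Let $\Omega = (0,1)^d$, $W = \{0,1\}$,
$\kappa \coloneqq 2\eta(1-\alpha) \neq 1$, and
$F(v) = A(\int_\Omega v \dd x - \frac12)^2$ with $A > 0$. By
Lemma~\ref{lem:compact}, \eqref{eq:p} has a minimizer $\chi_E$. For large $A$,
comparison with a half cube shows $0 < \lambda(E) < 1$. Also
$\lambda(E) \neq \frac12$, since otherwise passing to $sE$ with $s \nearrow 1$
would multiply $R_\alpha$ by $s^{d-\alpha}$ and raise $F$ by only $O((1-s)^2)$.
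Thus $\nabla F(\chi_E)$ is a nonzero constant and $\chi_E$ is not constant in
$\Omega$, so $a \coloneqq \int_E \dvg(\nabla F(\chi_E)\phi)\dd x \neq 0$ for
some $\phi$. Started at $\chi_E$, the algorithm accepts no step, and
Theorem~\ref{thm:main} gives $a + \kappa L_\alpha(E,\phi) = 0$. The printed
condition $a + L_\alpha(E,\phi) = 0$ therefore fails at this global minimizer.
\end{remark}

\section*{Conclusion}
Strict convergence, stationarity, and optimality for the limiting subproblem all
follow from the estimate \eqref{eq:key}, which also covers an inner loop that
never ends. The restriction $\alpha \ge 1/2$ and the regularity of $\nabla F(w)$
are used only in Proposition~\ref{prp:stationary}. Everything else, including
the inequality \eqref{eq:quad} at last iterates and accumulation points, holds
for all $\alpha \in (0,1)$ under Assumption~\ref{ass:standing} alone.

\end{document}
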